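# Exponential Convergence Time of Threshold-Based Quantized Gossip Averaging on a Fixed Symmetric Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Ishii bounded the convergence time of a modified quantized averaging algorithm on complete digraphs, and left open that of their original algorithm, which uses a surplus threshold. We study the original algorithm with unit state updates. We construct one complete digraph, with symmetric but nonuniform activation probabilities, on which its worst-case convergence time is exponential in the range of the initial states, for every admissible threshold. The growth is at most exponential on every fixed strongly connected digraph. For the modified algorithm it is at most linear on every fixed connected undirected graph. The lower bound comes from an oscillation sustained by the surpluses, which we identify through a fluid limit.

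## I. INTRODUCTION

In the *quantized averaging* problem, nodes holding integer states exchange information with their neighbors until every state equals the initial average, rounded up or down [1]. On a directed graph (digraph) the state sum cannot in general be preserved, so the nodes must record their updates.

Cai and Ishii [2], [3] solved the problem on all strongly connected digraphs by keeping these records in *surplus* variables. Surpluses travel with the messages and pile up, and a pile that reaches a threshold is converted back into state. In [4] they analyzed a modified algorithm, which has one-bit surpluses and sometimes needs bidirectional communication. For $n$ nodes with initial states in $[m,M]$, they bounded its mean convergence time by $O(n^3(M-m))$ on complete digraphs with uniform activation. They left the original algorithm to future work, and suggested Lyapunov functions and Laplacian spectra as tools for more general networks.

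In this paper we show that no bound of that form extends to the original algorithm under general activation probabilities. With unit state updates, its worst-case mean convergence time on a certain fixed network is $e^{\Theta(M-m)}$. The network is complete, and each edge is as likely to be activated as its reverse. Thus the slowdown does not come from unbalanced information flow. Since the network is fixed, the result excludes every bound that is polynomial in $M-m$, however its coefficients depend on the network. On the same network the modified algorithm takes mean time $O(M-m)$.

The closest work is [4]. For sum-preserving algorithms on undirected graphs, polynomial bounds appear in [1], [5], [6]. Without surpluses, the unit-step rule is discrete incremental voting, whose mean consensus time on a fixed connected graph is at most linear in the range [7], [8]. The real-valued surplus algorithm of [9] is proved to converge when its feedback gain is small, which hints that surplus feedback can destabilize a network. We know of no earlier lower bound for the algorithm of [2], [3] that is superpolynomial in the range.

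Our approach is borrowed from queueing networks, where fluid limits are used to prove stability and to expose oscillations [10], [11]. Fast variables are averaged through occupation measures, as in [12]. Here the limit is a three-dimensional relay system with an attracting periodic orbit, and escaping from that orbit is exponentially unlikely.

### A. Setup and Organization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,n\}$ without selfloops. At each step one edge $(j,i)$ is activated, independently of the past and with probability $p_{ji}>0$, and node $j$ sends to node $i$. A *network* is a digraph together with these probabilities. It is *symmetric* if $p_{ji}=p_{ij}$ for all $i,j$. Initial states lie in $\mathcal X:=\{x\in\mathbb Z^n: m\le x_i\le M\}$.

Section II states the results and constructs the network. Section III develops a Lyapunov function for its fast variables, and Section IV proves the lower bound. Section V concludes. Four proofs are deferred to the Appendix.

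## II. CONVERGENCE TIME OF THRESHOLD AVERAGING ALGORITHM

### A. Problem Formulation

We state the algorithm of [2], [3] with unit updates, and call it **TQA**. Our results refer to the rules exactly as displayed. Fix an integer threshold $\delta\in[\lfloor n/2\rfloor+1,n]$; such thresholds are called *admissible*. Node $i$ holds a state $x_i$, a surplus $s_i\in\mathbb Z$, and local extrema $m_i,M_i$. Initially $s_i=0$ and $m_i=M_i=x_i$. When $(j,i)$ is activated, a step $u$ is chosen as follows.

**(R1)** If $x_i\ne x_j$, then $u=\operatorname{sgn}(x_j-x_i)$. We call this a *pull*.

**(R2)** If $x_i=x_j$, then $u=1$ when $s_i+s_j\ge\delta$ and $x_i\neq M_i$, and $u=-1$ when $s_i+s_j\le-\delta$ and $x_i\ne m_i$. We call these upward and downward *kicks*. Otherwise $u=0$.

The update is
$$x_i\leftarrow x_i+u,\quad s_i\leftarrow s_i+s_j-u,\quad s_j\leftarrow0,\quad m_i\leftarrow\min\{m_i,x_j\},\quad M_i\leftarrow\max\{M_i,x_j\}.$$
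Thus $\sum_i(x_i+s_i)$ is invariant and $m\le m_i\le x_i\le M_i\le M$. A *configuration* is the collection of all these variables.

Let $T$ be the first step at which every $x_i$ is the floor or the ceiling of the initial average, and let $E(x_0):=\mathbb E[T\mid x(0)=x_0]$.

*Problem* 1. Determine how fast $\max_{x_0\in\mathcal X}E(x_0)$ can grow with $M-m$ on a fixed strongly connected network.

Our main result is the following lower bound.

*Theorem* 1. There is a symmetric network on a complete digraph with the following property. For every admissible $\delta$, there are $c>0$ and initial states $x^K\in[-K,K]^n\cap\mathbb Z^n$ such that under **TQA**
$$\mathbb P\big[T\ge e^{cK}\mid x(0)=x^K\big]\to1\qquad(K\to\infty).$$

Two upper bounds accompany it.

*Proposition* 1. For every strongly connected network there is $c'$ such that, for every admissible $\delta$, **TQA** satisfies $\max_{x_0\in\mathcal X}E(x_0)\le e^{c'(M-m)}$.

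*Proposition* 2. For every connected network in which each edge has a reverse edge, there is $c'$ such that the one-bit algorithm of [4] has mean convergence time at most $c'(M-m)$ from every $x_0\in\mathcal X$.

The rules are translation invariant. Hence on the network of Theorem 1 the worst-case mean convergence time of **TQA** is $e^{\Theta(M-m)}$, which solves Problem 1.

### B. Construction of the Network

The construction has integer parameters $q,r,\ell,g,\Lambda$. They are chosen in this order, each sufficiently large given its predecessors, and none depends on $K$. Put $\beta:=\ell^{-1/2}$.

Take $r$ *small cliques* $A_1,\dots,A_r$ with $g$ nodes each, and three *large cliques* $C_1,C_2,C_3$ with $|C_j|=q^jg$. One node of each clique is its *port*. Define weights $w_{ij}=w_{ji}$ as follows.

- Edges inside a clique have weight $\Lambda$.
- Five *paths* leave the port of each $A_a$. One ends at the port of $C_1$, one at that of $C_2$, and three at that of $C_3$. Each path has $\ell$ edges of weight 1 and its own $\ell-1$ *interior* nodes.
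- *Bridges* join ports. They have weight $\beta/r$ between each $A_a$ and $C_1$, and weight $\beta$ between $C_1,C_2$ and between $C_2,C_3$.
- All remaining pairs are *faint* edges, of weight $1/\Lambda$.

Edges not inside a clique are called *links*. Set $p_{ji}:=w_{ji}/\Pi$, where $\Pi$ is the total weight of all directed edges. One unit of *time* is $\Pi$ steps. For a function $f$ of the configuration, $\mathcal Lf$ denotes $\Pi$ times its expected one-step increment. Note that $rg\le n\le2rg$ and $rg/2\le\delta\le2rg$.

The design has the following motivation. A long path transmits a pull at full strength but conducts little surplus. A clique that is pulled down holds its position by kicks, and so carries a pile of size about $\delta$. The pile crosses a bridge at a rate inversely proportional to the size of the clique. Surplus therefore flows from smaller cliques to larger ones, regardless of which has the higher state. The small cliques drive $C_1$, which drives $C_2$, which drives $C_3$. The pull of $C_3$ then reverses the sign of the piles in the small cliques.

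We use the following conventions. Constants $C$ depend only on $q$. Constants in $O(\cdot)$ depend only on $q,r,\ell$, and constants $C_g$ may also depend on $g$. A term $o(1)$ can be made arbitrarily small, for fixed $q$ and $r$, by choosing $\ell,g,\Lambda$ large in turn. The notation $o(K)$ refers to $K\to\infty$ on a fixed network. All estimates are uniform in $\delta$.

## III. A LYAPUNOV FUNCTION FOR THE CLIQUES

Fix a clique $B$. Let $F_B$ and $\kappa_B$ count the directed edges in $B$ whose activation would cause a pull and a kick, respectively. Let $N_B$ count the nonzero surpluses in $B$, and put
$$S_B:=\sum_{i\in B}s_i,\qquad D_B:=\sum_{\{i,j\}\subset B}|x_i-x_j|.$$
We say that $B$ is *at rest* if $F_B=\kappa_B=0$ and $N_B\le1$. A clique at rest stays so until a link is activated. Meanwhile its nonzero surplus, if any, performs a random walk on $B$.

For $\nu\in B$ and $y\in\mathbb R^B$ define
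$$Q_\nu(y):=\Big(\sum_iy_i\Big)^2+\Big(\sum_{i\ne\nu}y_i\Big)^2+\sum_{i\ne\nu}y_i^2 .$$
Let an edge $(j,i)$ in $B$ act on $(\nu,y)$ by
$$y_i\leftarrow y_i+y_j-\operatorname{sgn}(x_j-x_i),\qquad y_j\leftarrow0,\qquad \nu\leftarrow i\ \text{ if }\nu=j. \tag{1}$$
Summing increments over the directed edges in $B$, we claim that
$$\sum\Delta Q\le3F_B,\qquad \sum_{\text{pulls}}\Delta D_B\le-F_B. \tag{2}$$

For the first inequality, write $\sigma=\sum_{i\ne\nu}y_i$ and $U=\sum_{i\neq\nu}y_i^2$. Terms linear in the sign cancel between opposite edges. The first square in $Q_\nu$ gains $F_B$. Edges avoiding $\nu$ add at most $2(\sigma^2-U)+2F_B$ to $\sigma^2+U$, and edges at $\nu$ add $-4\sigma^2$.

For the second, each pull shortens the distance between sender and receiver by one. Group its effects on the other distances by triples of nodes. A triple contributes $-2$ if its three states are distinct, and $0$ otherwise. This proves (2).

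With $\lambda:=8/\delta$, define
$$V_B:=\min_{\nu,y}\Big\{\sum_{i\in B}|s_i-y_i|+\lambda Q_\nu(y)\Big\}+4\lambda D_B+\frac\lambda2N_B,\qquad V:=\sum_BV_B+\sum_{i\text{ interior}}|s_i|.$$

*Lemma* 1.

(1) $\big|V-\|s\|_1-4\lambda\sum_BD_B\big|\le C_g$. In particular, one activation raises $V$ by at most $C_g$.

(2) In every configuration, the edges $e$ in $B$ admit bounds $\Delta_eV\le\xi_e$ with $|\xi_e|\le C_g$ and
$$\sum_e\xi_e\le-\frac{\kappa_B}2-\frac\lambda2\,\mathbb 1[B\text{ is not at rest}].$$

*Proof.* At a minimizer, $\lambda|\partial_iQ_\nu(y)|\le1$ for all $i$. Hence $|\sum_iy_i|\le\delta/16$, and $|y_i+\sigma|\le\delta/8$ for $i\ne\nu$. Summing the latter gives $|\sigma|\le\delta/8$. So $|y_i|\le\delta/4$ for every $i$. Together with the choice $y=0$, this proves (1).

For (2), update the minimizer by rule (1). This merges two entries of $s-y$, which cannot increase $\|s-y\|_1$. At a kick, the merged entry has the sign of $s_i+s_j$ and magnitude at least $\delta/2$, so the norm drops by at least one.

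A kick raises $D_B$ by at most $|B|$, and $4\lambda|B|\le1/2$ for large $r$. Also $\sum\Delta N_B\le F_B-N_B(N_B-1)$. By inequalities (2), the resulting bounds sum to at most $-\kappa_B/2-\frac\lambda2\big(F_B+N_B(N_B-1)\big)$. ∎

Call a configuration *unblocked* if $m_i<x_i<M_i$ throughout every small clique whose states all agree.

*Lemma* 2. There are a constant $R$ and a function $V^*\ge V$, with $V^*-V$ bounded, such that
$$\mathcal LV^*\le-1-\frac\Lambda4\sum_B\kappa_B \tag{3}$$
in every unblocked configuration with $V^*\ge R$.

*Proof.* The links contribute at most some $J\le C_g$ to $\mathcal LV$. Put $G=J+3$. Choose $\varphi\ge0$ such that $\sum_iw_{ji}(\varphi_i-\varphi_j)$ equals $-G$ for $j$ outside the small cliques, and $G(n-rg)/(rg)\in[0,G]$ for $j$ inside. This is possible because the prescribed values sum to zero.

Let $\psi(s)=\min\{|s|/Z,1\}$, where $Z\ge\max\{\Pi\|\varphi\|_\infty,Gr\delta\}$, and set $V^*:=V+\sum_i\varphi_i\psi(s_i)$. Since $\psi$ is subadditive,
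$$\mathcal L(V^*-V)\le1+\sum_j\psi(s_j)\sum_iw_{ji}(\varphi_i-\varphi_j).$$
The right side is at most $1+nG\le C_g$. If some clique is not at rest, then (3) follows from Lemma 1 for large $\Lambda$.

Otherwise each small clique holds at most one nonzero surplus, of magnitude below $\delta$. For large $R$, some node outside the small cliques then has $|s_j|\ge Z$. Thus $\mathcal LV^*\le J+1+Gr\delta/Z-G\le-1$. ∎

## IV. CONVERGENCE TIME ANALYSIS OF TQA ALGORITHM

### A. Preliminaries on a Relay System

Let $\operatorname{Sgn}$ be the sign function with $\operatorname{Sgn}(0)=[-1,1]$. Consider absolutely continuous $Y=(Y_1,Y_2,Y_3)$ in the box $|Y_j|\le q^j$ such that, almost everywhere,
$$\dot Y_1=z_0-2z_1+z_2,\qquad \dot Y_2=z_1-2z_2+z_3,\qquad \dot Y_3=z_2-z_3. \tag{4}$$
Here $z_0,\dots,z_3\in[-1,1]$ satisfy
$$z_0\in-\operatorname{Sgn}(Y_3);\qquad q^jz_j\in\operatorname{Sgn}(Y_j)\ \text{ if }|Y_j|<q^j;\qquad \pm q^jz_j\ge1\ \text{ if }Y_j=\pm q^j. \tag{5}$$
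Let $P:=(q,q^2,0)$. The next lemma, proved in the Appendix, fixes $q$.

*Lemma* 3. For large $q$ there are $\varepsilon\in(0,1)$ and $\tau_1<\infty$ with the following property. Every solution with $\|Y(0)-P\|_\infty\le\varepsilon$ reaches $Y_3\ge2$, then $Y_3\le-2$, and then the point $P$, all by time $\tau_1$. Until then $\|Y\|_\infty\ge1$.

### B. Reduction to a Fluid Limit

For a clique $B$, let $h_B$ equal 1 on $B$, equal 0 on the other cliques, and be linear along each path. Then $\sum_Bh_B\equiv1$. Define
$$Y_B:=\frac1{gK}\sum_ih_B(i)x_i,\qquad Y_j:=Y_{C_j},\qquad\theta_a:=Y_{A_a},$$
and put $\alpha:=r^{-1/3}$ and $\zeta:=r^{-1/6}$. Let $\mathcal T_K$ be the set of configurations such that:

- $\sum_i(x_i+s_i)=0$, and $-K\le m_i\le x_i\le M_i\le K$ for all $i$;
- every clique node has $M_i\ge K-\sqrt K$ and $m_i\le-K+\sqrt K$;
- $V\le300K$, $\|(Y_1,Y_2,Y_3)-P\|_\infty\le\varepsilon$, and $|\theta_a-\theta_b|\le\zeta$ for all $a,b$.

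On $\mathcal T_K$ we have $\sum_BY_B=O(1/g)$, and so $|\theta_a|\le\zeta+C/r$. The following is the key step.

*Proposition* 3. There is $c>0$ such that, for large $K$ and from every configuration in $\mathcal T_K$, the process returns to $\mathcal T_K$ before reaching $x=0$ with probability at least $1-e^{-cK}$.

We argue by contradiction; the argument ends in Section IV-D. Suppose that along a sequence $K\to\infty$ the failure probability is $e^{-o(K)}$.

By Azuma's inequality, a martingale with bounded increments moves by a fixed multiple of $K$ within $O(K)$ steps only with exponentially small probability. Only countably many such martingales are used in this subsection. By a diagonal argument, we can therefore select one *failing* trajectory for each $K$ along which all of them are $o(K)$ over $O(K)$ steps.

Along a subsequence, $x(\lfloor\Pi Kt\rfloor)/K$ converges locally uniformly to a Lipschitz function $X(t)$. We keep the names $Y_B,\theta_a$ for the corresponding limits. Let $t_*$ be the first time at which some $|\theta_a|=1/2$. Before $t_*$, the configurations are unblocked for large $K$.

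The *local configuration* consists of $s$ and the differences $x_j-x_i$, $M_i-x_i$, $x_i-m_i$. It evolves as a Markov chain. We allow these differences to be infinite, except for $x_j-x_i$ within a clique. Then $\{V\le R'\}$ is compact for every $R'$, each activation is a continuous map, and Lemma 1 remains valid.

*Lemma* 4. There is $t_0\le300$, with $t_0<t_*$, such that $Y_B(t)=Y_B(0)+O(1/g)$ on $[0,t_0]$. On $(t_0,t_*)$ we have $V=o(K)$, so $X$ has a common value $X_B$ on each clique. For almost every such $t$, the local chain has a stationary law $\langle\cdot\rangle$, under which $V$ has finite moments, such that
$$X_i'=\langle\mathcal Lx_i\rangle=\sum_jw_{ij}\big(\langle s_j\rangle-\langle s_i\rangle\big). \tag{6}$$
Under this law, almost surely, $x_i<x_j$ if $X_i<X_j$. For $i\in B$, likewise, $x_i<M_i$ if $X_B<1$, and $x_i>m_i$ if $X_B>-1$.

*Proof.* The increments of $V^*$ are bounded above. Choose a constant $J'$ exceeding that bound and so large that truncating the increments from below at $-J'$ preserves (3).

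Summing (3) shows that $V^*$ falls below $R$ by a limiting time $t_0\le300$, after at most $1201K$ kicks inside cliques. Pulls inside $B$ give $\sum_{i\in B}x_i$ zero drift, and the links have total weight $O(1)$. Hence $Y_B$ changes by $O(1/g)$ in this period, and $t_*$ is not reached. Afterwards (3) keeps $V^*=o(K)$.

Next apply (3) to $(V^*-R')_+$ for integers $R'\ge R$. After $t_0$, the number of steps with $V^*\ge R'+J'$ is at most $\Pi J'$ times the number with $R'-J'\le V^*<R'+J'$, plus $o(K)$. So the limiting fraction of time with $V^*\ge R'$ decays geometrically in $R'$.

The occupation measures of time and local configuration are therefore tight. Take a weak limit and disintegrate it in $t$. For continuous, compactly supported $f$ in a countable dense family, the martingale of $f$ gives $\langle\mathcal Lf\rangle=0$ for almost every $t$. This is stationarity.

The martingale of $x_i$ gives the first equality in (6). The second follows from $\langle\mathcal Ls_i\rangle=0$ and $\mathcal L(x_i+s_i)=\sum_jw_{ij}(s_j-s_i)$. Finally, a strict inequality in the limit makes the corresponding difference infinite. ∎

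### C. Analysis of Mean Surpluses

All statements in this subsection hold for almost every $t\in(t_0,t_*)$. Define the normalized surplus and the slow time by
$$z_B:=\frac{g\langle S_B\rangle}{\delta|B|},\qquad \tau:=\frac{\beta\delta}{g^2}(t-t_0).$$
Let $c_{BB'}$ be the weight of the bridge between $B$ and $B'$, if any, plus $1/\ell$ for each path between them. Let $\rho\le3$ be the largest speed $|X_i'|$ of an interior node. Let $\chi$ be the indicator that some clique is not at rest.

*Lemma* 5.

(1) $\langle(1+V)\chi\rangle\le C_g\Lambda^{-1/2}$, and $\langle|S_B|\rangle\le|\langle S_B\rangle|+3\delta$.

(2) $z_B\le g/|B|+o(1)$ if $X_B<1$, and $z_B\ge-g/|B|-o(1)$ if $X_B>-1$.

(3) $|z_B|\le1+O(\rho)+o(1)$, $\langle|s_i|\rangle=O(1)$ for all $i$, and $X_B'=O(1/g)$.

(4) $dY_B/d\tau=\beta^{-1}\sum_{B'}c_{BB'}(z_{B'}-z_B)+o(1)$.

*Proof.* Write $\eta$ for any quantity bounded in magnitude by $C_g\Lambda^{-1/2}(1+\langle V\rangle)$. Lemma 1 and $\langle\mathcal LV\rangle=0$ give $\langle\chi\rangle\le C_g/\Lambda$. Stationarity of $(V-\sqrt\Lambda)_+^2$ gives
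$$0\le\big\langle(V-\sqrt\Lambda)_+(C_g-\Lambda\lambda\chi)\big\rangle+C_g\Lambda\,\mathbb P[V>\sqrt\Lambda-C_g].$$
By Markov's inequality, $\langle(1+V)\chi\rangle\le\eta$.

If $X_B<1$ and $B$ is at rest, then $S_B<\delta$, since otherwise a kick is possible. The case $X_B>-1$ is symmetric. This proves (2) with error $\eta$. At least one of the two cases applies, so $\langle|S_B|\rangle\le|\langle S_B\rangle|+2\delta+\eta$.

For $i\in B$, equation (6) reads
$$X_B'=\Lambda\big(\langle S_B\rangle-|B|\langle s_i\rangle\big)+\text{link terms}.$$
Summing over $B$ shows that $|B|X_B'$ is the sum of the link terms. Each of these is at most $C_g(1+\langle V\rangle)$ in magnitude, so $\langle s_i\rangle=\delta z_B/g+\eta$. Now multiply (6) by $h_B(i)$ and sum. Linearity of $h_B$ along the paths gives
$$gY_B'=\sum_ih_B(i)X_i'=\frac\delta g\sum_{B'}c_{BB'}(z_{B'}-z_B)+\eta. \tag{7}$$

Where $|X_B|=1$ we have $X_B'=0$ almost everywhere, so the left side of (7) is $O(\rho)$. All other cliques, which include the small ones, have $|z_B|\le1+\eta$. The maximum principle on the connected graph of cliques gives $|z_B|\le1+O(\rho)+\eta$ for every $B$.

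Stationarity of $|s_i|$ gives
$$\sum_jw_{ij}\big(\langle|s_j|\rangle-\langle|s_i|\rangle+1\big)\ge0.$$
In a clique, this yields $\langle|s_i|\rangle\le\langle|S_B|\rangle/|B|+1+\eta=O(1)+\eta$. Along a path, it bounds $\langle|s_i|\rangle$ by the larger end value plus $\ell^2+\eta$.

Consequently $\langle V\rangle\le C_g+\eta$. For large $\Lambda$ it follows that $\langle V\rangle\le C_g$ and $|\eta|\le C_g\Lambda^{-1/2}$. The link terms then sum to $O(1)$, and all the assertions follow. ∎

Call a time *calm* if $\rho\le g^{-1/4}$.

*Lemma* 6. The times $\tau\le\tau_1$ that are not calm have $\tau$-measure $O(g^{-1/2})$. At a calm time with $X_B>X_{B'}$, the states along each path from $B$ to $B'$ are strictly decreasing with probability $1-O(g^{-1/4})$.

*Proof.* Number the nodes of a path $0,\dots,\ell$, and let $d_k=\langle\operatorname{sgn}(x_k-x_{k-1})\rangle$. By Lemma 4, $d_k\in\operatorname{Sgn}(X_k-X_{k-1})$. By Lemma 5(3), a given edge would cause a kick with probability $O(1/g)$. Hence $X_k'=d_{k+1}-d_k+O(1/g)$ for $0<k<\ell$, while the end nodes have speed $O(1/g)$. Summation by parts gives
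$$\frac d{dt}\sum_k|X_k-X_{k-1}|=\sum_kd_k(X_k'-X_{k-1}')=-\sum_{0<k<\ell}(X_k')^2+O(1/g).$$
The interval $\tau\le\tau_1$ has $t$-length $O(g)$. Thus $\int\rho^2\,dt=O(1)$, which proves the first claim.

If $X_0>X_\ell$, then some $d_k=-1$. At a calm time all $d_k$ are therefore $-1+O(g^{-1/4})$. ∎

Lemma 5(2) bounds the piles from above. The next lemma, proved in the Appendix, shows that a steady pull keeps a pile close to the threshold.

*Lemma* 7. Consider a calm time. Suppose that $B$ is small and $X_B>X_{C_3}$, or that $B$ is large and $X_B>X_{A_a}$ for every $a$. Then $z_B\ge(1-C\alpha)g/|B|$. If the inequalities in the hypothesis are reversed, then $z_B\le-(1-C\alpha)g/|B|$.

### D. Proof of the Lower Bound

*Proof of Proposition 3.* For each $r$, choose $\ell,g,\Lambda$ so that all $o(1)$ terms below are at most $r^{-2}$. Put $z_j=z_{C_j}$ and $z_0=r^{-1}\sum_az_{A_a}$.

At calm times $|z_B|\le1+o(1)$, and each path contributes only $\ell^{-1/2}$ to $c_{BB'}/\beta$. So at these times equations (4) hold in slow time up to $o(1)$, and
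$$\frac{d\theta_a}{d\tau}=\frac{z_1-z_{A_a}}r+o(1). \tag{8}$$
At other times $z_B=O(1)$, so by Lemma 6 those times contribute $o(1)$ after integration. Hence each $\theta_a$ moves by at most $C/r$ for $\tau\le\tau_1$. In particular $|\theta_a|\le\zeta+C/r$, and $t_*$ is not reached.

First consider the large cliques. Take any sequence of these fluid limits with $r\to\infty$, and set $z_0,\dots,z_3$ to zero outside the calm times. Along a subsequence, $(Y_1,Y_2,Y_3)$ converges uniformly on $[0,\tau_1]$ and the $z_j$ converge weakly. The limit satisfies (4). Since $\max_a|\theta_a|\to0$ and $X_B=gY_B/|B|+O(1/g)$, Lemmas 5 and 7 show that it also satisfies (5).

Hence, for large $r$, every fluid limit lies within $\varepsilon/2$ of a solution covered by Lemma 3. At some $\tau_2\le\tau_1$ it is within $\varepsilon/2$ of $P$. Before that time it stays away from the origin, and $Y_3$ passes from $1$ to $-1$.

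It remains to control $\Delta=\theta_a-\theta_b$, which is at most $\zeta+O(1/g)$ at $\tau=0$. If $\Delta(0)\le\zeta/2$, then $\Delta(\tau_2)\le\zeta/2+C/r<\zeta$. Otherwise $\Delta\ge\zeta/3$ throughout. Then at each calm time $X_{A_a}>X_{C_3}$ or $X_{A_b}<X_{C_3}$. Lemmas 5 and 7 give
$$z_{A_a}-z_{A_b}\ge-C\alpha,\qquad\text{and}\qquad z_{A_a}-z_{A_b}\ge1\ \text{ if both inequalities hold}.$$
Both hold while $Y_3/q^3-(\theta_a+\theta_b)/2$ lies in $[-\zeta/9,\zeta/9]$. This function crosses the whole interval, and its speed at calm times is at most $C$. So the crossing takes calm time at least $\zeta/C$. By (8),
$$r\big(\Delta(\tau_2)-\zeta\big)\le C\alpha-\zeta/C+o(1)<0$$
for large $r$, because $\alpha=\zeta^2$.

The local extrema only move outward, and $V=o(K)$. Thus for large $K$ the selected trajectory is in $\mathcal T_K$ at slow time $\tau_2$ and has not visited $x=0$. This contradicts its selection as a failing trajectory. ∎

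*Proof of Theorem 1.* In every clique, give one node the state $K$ and one the state $-K$. Give the other nodes of $C_1$ and $C_2$ the state $K$. Give the other nodes of $C_3$, and all interior nodes, the state $0$. Give the remaining nodes of the small cliques integer states that differ by at most one and make the total zero. These are close to $-(q+q^2)K/r$, so they lie in $[-K,K]$. Convergence now means $x=0$.

Initially $(Y_1,Y_2,Y_3)$ is within $2/g$ of $P$, and $|\theta_a-\theta_b|\le1/K$. Moreover
$$V\le16\lambda nK+C_g\le256K+C_g.$$
With probability tending to one, every clique edge is activated in the first $\lfloor\sqrt K\rfloor$ steps. No state moves by more than $\sqrt K$ in that period, so the configuration is then in $\mathcal T_K$.

By Proposition 3, the process goes on to make $\lceil e^{cK/2}\rceil$ returns to $\mathcal T_K$ before converging, except with probability at most $2e^{-cK/2}$. Each return takes at least one step. ∎

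*Remark* 1. The faint edges serve only to make the digraph complete, and the proof is unchanged if they are deleted. The large weight $\Lambda$, in contrast, is used throughout.

*Remark* 2. The method of [4] bounds the number of decrements of a Lyapunov function and then the mean time of each. By Theorem 1, no function for **TQA** can make both quantities polynomial in $M-m$ on every symmetric network.

## V. CONCLUSIONS

With unit updates, the threshold-based averaging algorithm can need time exponential in the initial range on a fixed symmetric network, and exponential growth is the worst possible. The one-bit modification, introduced in [4] to simplify the analysis, is exponentially faster on that network.

We have not estimated the size of the network, and its activation probabilities are far from uniform. Whether the same behavior occurs under uniform activation on an undirected graph remains open.

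## APPENDIX

*Proof of Lemma 3.* In this proof $O(\cdot)$ has absolute constants. Start at $P$. While $Y_2>0$ and $|Y_3|<q^3$, we have $\dot Y_3\ge q^{-2}-q^{-3}$, so $Y_3$ becomes positive at once. As long as it stays in $(0,q^3)$, we have $z_0=-1$ and $z_3=q^{-3}$. In particular $Y_1$ leaves $q$ at once.

The solution then passes through the five phases below. In each phase, a coordinate shown as constant would be driven back if it left the boundary of the box. Its derivative is therefore zero, and this determines its $z_j$.

| Phase | $Y_1$ | $Y_2$ | $z_1$ | $z_2$ | Duration | Change of $Y_3$ |
|---|---|---|---|---|---|---|
| 1 | $q\to0$ | $q^2$ | $1/q$ | $(z_1+z_3)/2$ | $q+O(1)$ | $\frac12+O(1/q)$ |
| 2 | $0\to-q$ | $q^2\to q^2-O(1)$ | $-1/q$ | $q^{-2}$ | $q+O(1)$ | $O(1/q)$ |
| 3 | $-q$ | falls to $0$ | $(z_2-1)/2$ | $q^{-2}$ | $2q^2+O(1)$ | $2+O(1/q)$ |
| 4 | $-q$ | $0\to-q^2$ | $(z_2-1)/2$ | $-q^{-2}$ | $2q^2+O(1)$ | $-2+O(1/q)$ |
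| 5 | $-q$ | $-q^2$ | $(z_2-1)/2$ | $(2z_3-1)/3$ | $O(1)$ | falls to $0$ |

The durations follow from $\dot Y_1=-1+O(1/q)$ in phases 1 and 2, and $\dot Y_2=-\frac12+O(q^{-2})$ in phases 3 and 4. These estimates also hold at the zero crossings, so the solution cannot stop there.

In each phase $Y_3$ is monotone. It exceeds 2 at the end of phase 3, and equals $\frac12+O(1/q)>0$ at the end of phase 4. Phase 5 thus ends exactly at $-P$. By symmetry, the solution then passes through $Y_3\le-2$ and returns to $P$. The table also shows that $\|Y\|_\infty\ge1$.

Now start within $\varepsilon$ of $P$. Near $P$ we have $\dot Y_3\ge q^{-2}-q^{-3}$, and $\dot Y_2\ge q^{-1}-3q^{-2}$ whenever $Y_2<q^2$. All speeds are at most 4. So within time $C\varepsilon$ the solution enters phase 1, at distance at most $C\varepsilon$ from $P$. For small $\varepsilon$ the table applies as before. ∎

*Proof of Lemma 7.* By symmetry it suffices to prove the first assertion. Let $d$ be the number of paths at $B$, and define
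$$\pi:=\frac1\ell\sum\operatorname{sgn}(x_i-x_j).$$
The sum is over the edges $\{i,j\}$ of these paths, with $i$ the end nearer to $B$. Thus $\pi$ is the drift that pulls on path edges give to $\sum_ih_B(i)s_i$. Always $|\pi|\le d$. By Lemma 6, $\pi\ge d/5$ with probability $1-o(1)$.

Run the stationary local chain for time $t_1:=20\delta/d\le8rg$. Call an event *typical* if it has probability $1-o(1)$.

*Step 1: surplus on the links.* When a port sends a nonzero surplus onto a path, call that amount a *packet* of its clique. Call the rest of the surplus on interior nodes *dust*. Dust consists of initial surpluses and unit increments. We track each of these amounts additively until it reaches a port.

By Lemma 5(1), the following is typical. No faint edge is activated, and all cliques are at rest initially. Each link activation is preceded by $\lfloor\sqrt\Lambda\rfloor$ steps without a link activation, at whose start all cliques are at rest.

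Condition on the schedule of link activations and on the history before such a stretch. The random walk in each clique mixes during the stretch. So at its end a given port holds a nonzero surplus with probability at most $2/g$.

The route of a packet depends only on the schedule. It is a simple random walk on the path, which reaches the far end with probability $1/\ell$ and lasts $O(1)$ time on average. Consequently:

- a nonzero surplus crosses a bridge, or a packet reaches another clique, with probability at most $C(t_1/g)(\beta+r/\ell)=o(1)$;
- $B$ has two packets out at once with probability $O(t_1/g^2)=o(1)$;
- $B$ has a packet out at time $t_1$ with probability $O(1/g)$.

A run of consecutive link activations that traverses every path from end to end clears all interior nodes. Each block of $5r\ell$ link activations is such a run with probability bounded below independently of $g$ and $\Lambda$. So the number of link activations since the last clearing has second moment $O(1)$, and typically stays below $\sqrt g$. The initial dust has mean absolute sum $O(1)$.

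Typically, therefore, the dust always has absolute sum at most $\alpha\delta$. The same bound holds for all the surplus, other than packets, that links bring into $B$ between two clearings.

Let $H$ be the sum of $S_B$, the packet of $B$ if one is out, and the dust weighted by $h_B$. Typically,
$$H(t)=S_B(0)+\int_0^t\pi-k_+(t)+k_-(t)+W(t)+I(t). \tag{9}$$
Here $k_\pm$ count the upward and downward kicks on edges inside $B$, and $W$ sums the surplus increments from pulls inside $B$. The remainder $I$ has four parts:

- the initial dust;
- kicks on links, whose expected number is $O(1)$ by Lemma 5(3);
- pulls on bridges, whose expected number is at most $C\beta\delta$;
- the centered pulls on paths and the transport of new dust, which form a martingale of variance $O(g)$ because $h_B$ is linear along paths.

So it is also typical that
$$\sup_{t\le t_1}|I(t)|\le\alpha\delta,\qquad\int_0^{t_1}(d/5-\pi)_+\le\alpha\delta. \tag{10}$$

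*Step 2: kicks occur only near the threshold.* Let $(\nu,y)$ evolve by rule (1), with $y$ set to zero initially and at each link activation. Stop the process when one of the typical properties is first violated, when $|W|>\alpha\delta$, or when $Q_\nu(y)>\alpha^2\delta^2$. Until then, $|y_i|\le2\alpha\delta$ and $|\sum_iy_i|\le\alpha\delta$.

Just after a link activation, the surplus in $B$ consists of at most two amounts: the one already there and the new arrival. While a packet of $B$ is out, the first is an increment of $W$ plus earlier small arrivals, provided no kick has occurred inside $B$. Both amounts then have magnitude at most $3\alpha\delta$. By induction, no kick occurs inside $B$ during that period.

When the packet returns, the amount already there is thus at most $3\alpha\delta$ in magnitude. At any other link activation, the arrival is at most $\alpha\delta$. So one of the two amounts is always small. Every kick inside $B$ must involve the node carrying the other amount, to which we charge the kick. At such a kick, $s_i+s_j$ is within $C\alpha\delta$ of $S_B$, and hence of $H$. We conclude that
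$$H\ge(1-C\alpha)\delta\ \text{ at upward kicks},\qquad H\le-(1-C\alpha)\delta\ \text{ at downward kicks}. \tag{11}$$

*Step 3: stopping is unlikely.* By (11), each kick inside $B$ reduces $|H-W-I|$ by one. By (9), this quantity otherwise grows by at most $dt_1=20\delta$ in total. Lemma 5 gives $\langle|S_B|\rangle\le C\delta$ at calm times. So the expected number of kicks up to stopping is at most $C\delta$, as is the expected number of link activations into $B$.

Each of these events raises $D_B$ by at most $|B|$, and $D_B$ starts at zero. By (2), the expected number of pulls inside $B$ is therefore at most $Cg\delta$.

Now $W^2$ minus the number of these pulls is a martingale. By (2), $Q_\nu(y)$ minus three times that number is a supermartingale. Hence the process is stopped with probability at most
$$\frac{Cg\delta}{\alpha^2\delta^2}+o(1)\le\frac C{r\alpha^2}=C\alpha.$$

*Step 4: the final surplus.* Suppose that the process is not stopped. The hypothesis implies $X_B>-1$, so $S_B>-\delta$ whenever $B$ is at rest. If no upward kick occurs inside $B$, then (9) and (10) give $H(t_1)\ge-\delta+4\delta-C\alpha\delta$. Otherwise, apply them from the last upward kick onward and use (11). In both cases $H(t_1)\ge(1-C\alpha)\delta$.

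Typically no packet of $B$ is out at time $t_1$. So $S_B(t_1)\ge(1-C\alpha)\delta$ with probability at least $1-C\alpha$. This variable has the stationary law. On the complementary event, use $S_B>-\delta$ at rest and Lemma 5(1) otherwise. We obtain $\langle S_B\rangle\ge(1-C\alpha)\delta$. ∎

*Proof of Proposition 1.* Assume $M>m$. It suffices to find, from every reachable configuration, at most $4n(M-m)$ activations that lead to convergence. Indeed, each block of that many steps then succeeds with probability at least $(\min p_{ji})^{4n(M-m)}$.

Pulls alone can spread the state $v$ of any node to all nodes: repeatedly activate an edge from a node with state $v$ to a node with another state. This takes $\sum_i|x_i-v|\le n(M-m)$ activations.

Suppose the common state $v$ exceeds the ceiling of the average; the other case is symmetric. The total surplus is then at most $-n\le-\delta$. Take a spanning tree directed toward a node of minimum initial state, whose local minimum is below $v$. Activate its edges from the leaves inward. Undo any upward kick by activating the same edge again.

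A downward kick occurs on the last edge at the latest. Stop at the first such kick, and spread $v-1$. This lowers the common state by one within $3n$ activations, and it is needed at most $M-m$ times. ∎

*Proof of Proposition 2.* In the algorithm of [4], $s_i\in\{0,1\}$. Call $x_i+s_i$ the *load* of $i$. The rules for an activation of $(j,i)$ are equivalent to the following.

- If $s_j=1$ and $j$ has the larger load, then $j$ gives its surplus to $i$. It is added to $x_i$ if $x_i<x_j$, and to $s_i$ otherwise.
- If $s_j=0$, $s_i=1$ and $x_i<x_j$, then $i$ converts its surplus into state.
- If $s_j=s_i=0$ and $x_i>x_j$, then $i$ converts one unit of state into surplus.
- Otherwise nothing changes.

The maximum load never increases and the minimum never decreases. If $j$ has a larger load than its neighbor $i$, then at most three activations move one unit from $j$ to $i$. If $s_j=1$, activate $(j,i)$. If $s_j=0$, first clear $s_i$ by $(j,i)$ if necessary, and then activate $(i,j)$ and $(j,i)$.

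Suppose the loads have range at least two. Take a shortest path from the nodes of maximum load to the nodes whose load is smaller by at least two, and pass one unit along it. This reduces the number of nodes of maximum load. So some sequence of at most $3n^2$ activations reduces the range. Each reduction therefore takes bounded mean time, and fewer than $M-m$ reductions are needed.

Once the range is at most one, every load is the floor $L$ or the ceiling of the average. The only incorrect states then equal $L-1$, with surplus 1. Some node always has zero surplus, because every activation that changes anything leaves its sender with none. That node has state at least $L$. Activating an edge from a node with state at least $L$ to an incorrect node corrects the latter. So at most $n$ further activations suffice, and this last stage also takes bounded mean time. ∎
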